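# Worst-Case Screening Time of Profiled LARS–Lasso in Partially Linear Models: The Exact Exponent under Slowly Growing Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liang, Wang, and Tsai (2012) showed that profiled forward regression finds all relevant predictors of a partially linear model within $o(n^{1/3})$ steps, and they left the screening consistency of LARS open. We study the Lasso version of LARS. We assume normal errors, a profiled covariance matrix with condition number at most $\kappa>1$, and conditions on tails, signal strength, dimension, and the smoother. Let $d_0$ be the number of relevant predictors, and put
$$\alpha=\frac{\pi}{2\pi+2\arccos\{(\kappa-1)/(\kappa+1)\}}\in\Big(\frac13,\frac12\Big).$$
For every $\epsilon>0$, the algorithm needs at most $d_0^{3/2-2\alpha}n^{\alpha+\epsilon}$ steps with probability tending to one. Conversely, suppose that $d_0/\log n\to\infty$, that there are at least $2d_0$ predictors, and that coefficients of order $d_0^{-1/2}$ are allowed. We then construct Gaussian designs on which it needs at least $d_0^{1-\alpha}n^{\alpha-\epsilon}$ steps. If also $d_0=n^{o(1)}$, the worst-case exponent is therefore exactly $\alpha$.

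*Key words and phrases:* Condition number, fractional Sobolev space, LARS, Lasso path, lower bound, partially linear model, screening consistency.

## 1. Introduction

A sequential screening method is useful when it reaches all relevant predictors after a small number of steps. We examine this number in the partially linear model
$$Y=X^\top\beta+g(U)+\varepsilon, \tag{1.1}$$
where $X\in\mathbb R^d$, $U\in[0,1]$, the function $g$ is unknown, and $d$ may be exponentially large in a power of the sample size $n$.

For linear models, Fan and Lv (2008) introduced sure screening, and Wang (2009) established it for forward regression. Liang, Wang, and Tsai (2012), hereafter LWT, extended forward regression to (1.1) by profiling. Suppose there are $O(n^{\xi_0})$ nonzero coefficients, each of order at least $n^{-\xi_{\min}}$. Their profiled forward regression (PFR) then needs $O(n^{\xi_0+4\xi_{\min}})$ steps, and their conditions force $\xi_0+4\xi_{\min}<1/3$. In their conclusion, LWT leave open whether LARS (Efron et al. (2004)) is also screening consistent, and they propose extending it to semiparametric models.

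We consider the version of LARS that may delete variables and so traces the Lasso path; see also Osborne, Presnell, and Turlach (2000). At a suitable penalty, the Lasso retains all sufficiently strong predictors (Zhang and Huang (2008); Meinshausen and Yu (2009)). This does not say how many steps are needed to reach that penalty. Donoho and Tsaig (2008) obtained $d_0$ steps for noiseless data under a strong incoherence condition. Mairal and Yu (2012) constructed a path with $(3^d+1)/2$ segments, using a badly conditioned design. Li and Singer (2018) showed that a Gaussian perturbation of the design, of size $v$, reduces the count to $O_p\{n^{1.1}(d/v)^6\}$ when $n\ge d$. None of these results determines the number of steps for noisy samples from a well-conditioned population.

We give upper and lower bounds with the same power of $n$. The upper bound shows that profiled LARS–Lasso is screening consistent. The lower bound shows that the PFR step bound does not extend to it for any exponents allowed by LWT, however close the condition number is to one. Both bounds come from the best constant for the map $f\mapsto|f|$ in a Sobolev seminorm of order between $1$ and $3/2$. Boundedness of this map is due to Bourdaud and Meyer (1991); see also Musina and Nazarov (2019). We have not seen the best constant stated, and we derive it in the form that we need.

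Section 2 describes the algorithm, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2. Profiled LARS–Lasso

### 2.1. Model and notation

The data are $n$ independent copies of $(X,U,Y)$. Let $\mathbb Y$, $\mathbb X$, and $\mathcal E$ be the response vector, the design matrix with columns $\mathbb X_j$, and the error vector. Put $\mathcal M_T=\{j:\beta_j\ne0\}$, $d_0=|\mathcal M_T|\geq1$, and $\beta_{\min}=\min_{j\in\mathcal M_T}|\beta_j|$.

We write $\|\cdot\|$ for the Euclidean or operator norm. Absolute values and positive and negative parts of vectors are taken coordinatewise. The letter $C$ denotes a constant that does not depend on $n$ and may change between appearances.

### 2.2. Profiling

Let $G_j(U)=E(X_j|U)$, $X_j^*=X_j-G_j(U)$, and $\Sigma=\mathrm{cov}(X^*)$. As in Fan and Huang (2005) and LWT, take a smoothing matrix $S$ that depends only on $U_1,\dots,U_n$, and set
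$$\widehat{\mathbb Y}=(I-S)\mathbb Y,\qquad \widehat{\mathbb X}=(I-S)\mathbb X,\qquad \widehat\Sigma=n^{-1}\widehat{\mathbb X}^\top\widehat{\mathbb X}.$$
The columns are not rescaled afterwards.

### 2.3. The algorithm and its screening time

As $\lambda$ decreases from infinity, the algorithm follows
$$\hat\beta(\lambda)=\operatorname*{argmin}_b\Big\{\frac1{2n}\|\widehat{\mathbb Y}-\widehat{\mathbb X}b\|^2+\lambda\|b\|_1\Big\}.$$
A *step* is the entry or deletion of one variable. Formally, it is a pair $(j,\lambda)$ in which $\lambda>0$ is a boundary point of $\{\hat\beta_j\ne0\}$.

Let $\hat\lambda$ be the supremum of those $\lambda$ for which the minimizer is unique on $[\lambda,\infty)$ and the support of $\hat\beta(\lambda)$ contains $\mathcal M_T$. The *screening time* $T_n$ is the number of steps with $\lambda\ge\hat\lambda$. If no such $\lambda$ exists, we set $T_n=\infty$. In line with (3.2) of LWT, the algorithm is *screening consistent* if $P(T_n\le n)\to1$.

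## 3. Theoretical Properties

### 3.1. The technical conditions

All constants in the following conditions are positive and fixed.

**(A1)** (*Errors*) $\varepsilon\sim N(0,\sigma^2)$ is independent of $(X,U)$.

**(A2)** (*Eigenvalues*) The eigenvalues of $\Sigma$ lie in $[\tau_{\min},\tau_{\max}]$, and $\kappa=\tau_{\max}/\tau_{\min}>1$.

**(A3)** (*Signal*) $\|\beta\|\le C_\beta$ and $\beta_{\min}\ge\nu_\beta n^{-\xi_{\min}}$.

**(A4)** (*Dimensions*) $\log d\le\min(\nu n^\xi,n^{3/10})$, $d_0\le\nu n^{\xi_0}$, and $\xi+3\xi_0+2\xi_{\min}<1$.

**(A5)** (*Smoother*) With probability tending to one, $\|S\|\le C$ and
$$\mathrm{tr}(S^\top S)+\sum_i|S_{ii}|+\max_{f\in\{g,G_1,\dots,G_d\}}\|(I-S)\mathbf f\|^2\le C\sqrt n,$$
where $\mathbf f=\{f(U_1),\dots,f(U_n)\}^\top$.

**(A6)** (*Tails*) For all $j$, $|G_j|\le C$ and $E\{\exp(|X_j^*|/C)\,|\,U\}\le2$.

Conditions (A1)–(A4) correspond to (C1)–(C4) of LWT, who require the stronger inequality $\xi+6\xi_0+12\xi_{\min}<1$. Conditions (A5) and (A6) replace their smoothing and moment conditions. For example, if $g$ and the $G_j$ are uniformly Lipschitz, then (A5) holds for averaging within $\lceil\sqrt n\rceil$ bins of equal length.

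Define
$$\theta_\kappa=\frac1\pi\arccos\frac{\kappa-1}{\kappa+1},\qquad \alpha=\alpha(\kappa)=\frac1{2(1+\theta_\kappa)}. \tag{3.1}$$
Thus $\theta_\kappa\in(0,1/2)$ solves $\sin\pi\theta_\kappa=2\sqrt\kappa/(1+\kappa)$. Table 1 lists some values.

*Table 1. The exponent (3.1).*

| $\kappa$ | $\downarrow1$ | 2 | 3 | 9 | 100 | $\uparrow\infty$ |
|---|---|---|---|---|---|---|
| $\alpha(\kappa)$ | 1/3 | 0.359 | 3/8 | 0.415 | 0.470 | 1/2 |

### 3.2. Screening consistency

**Theorem 1.** *Under* (A1)–(A6), *for every $\epsilon>0$,*
$$P\big(T_n\le d_0^{3/2-2\alpha}n^{\alpha+\epsilon}\big)\to1.$$

Since $d_0=o(n^{1/3})$ and $\alpha<1/2$, the algorithm is screening consistent. The bound does not involve $d$.

The proof shows that a Lasso path has Sobolev smoothness of every order below $1+\theta_\kappa$, with a bound that does not depend on its number of knots. This limits the oscillations of a coefficient that exceed the noise level. Smaller oscillations are unlikely to touch zero.

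### 3.3. The lower bound

**Theorem 2.** *Fix $\epsilon>0$ and the constants in* (A1)–(A4). *Let $d$ and $d_0$ satisfy* (A4) *and*
$$d\ge2d_0,\qquad d_0/\log n\to\infty,\qquad d_0=o(n^{2\xi_{\min}}).$$
*Take any $g$, law of $U$, and smoother for which* (A5) *holds with $G_j=0$. For all large $n$, there are a vector $\beta$ and a centered Gaussian $X$, independent of $U$ and with equal variances, such that* (A1)–(A6) *hold and*
$$P\big(T_n\ge d_0^{1-\alpha}n^{\alpha-\epsilon}\big)\to1.$$

The last restriction on $d_0$ is mild, because (A3) already forces $d_0=O(n^{2\xi_{\min}})$. Some growth of $d_0$ is necessary: if $d_0=o(\log n)$, then $T_n\le n^{o(1)}$ with probability tending to one (Remark B.1). The two theorems immediately give the following.

**Corollary 1.** *Let $d\ge2d_0$ satisfy* (A4), *with $d_0=n^{o(1)}$ and $d_0/\log n\to\infty$. Then $\alpha(\kappa)$ is the infimum of the numbers $a$ such that $P(T_n\le n^a)\to1$ for every sequence of models with these dimensions that satisfies* (A1)–(A6).

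In this regime $\xi_0$ and $\xi_{\min}$ can be taken arbitrarily small in our examples, so the PFR bound is an arbitrarily small power of $n$. LARS–Lasso nevertheless needs more than $n^{1/3}$ steps. It spends them repeatedly adding and deleting irrelevant variables while a relevant one remains undiscovered.

## 4. Conclusion

Profiled LARS–Lasso is screening consistent under (A1)–(A6), but it does not share the step bound of PFR. For slowly growing sparsity, its worst-case exponent is the explicit function (3.1) of the condition number.

Three questions remain. First, for polynomially growing $d_0$ our bounds differ by the factor $d_0^{1/2-\alpha}\le d_0^{1/6}$, apart from $n^{2\epsilon}$. This factor arises because Lemma A.4 uses intervals too short for a coefficient to reverse its sign, and we have not been able to remove it. Second, the examples are asymptotic worst cases and say nothing about typical designs at moderate $n$. Third, we have not treated LARS without deletions or stagewise orthogonal matching pursuit, which LWT also mention.

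## Appendix A. Technical Lemmas

Lemma A.1 underlies both theorems. Lemmas A.2–A.4 control a deterministic Lasso path, and Lemma A.5 is the building block of the examples. Lemmas A.6 and A.7 handle profiling and sampling.

For $0<\theta<1/2$, put $s=1+\theta$ and $\hat f(\omega)=\int e^{-\mathrm i\omega t}f(t)\,dt$. Define
$$\langle f_1,f_2\rangle_\theta=\frac1{2\pi}\int|\omega|^{2s}\hat f_1\overline{\hat f_2}\,d\omega,\qquad \|f\|_\theta^2=\langle f,f\rangle_\theta,$$
summing over coordinates for vector functions. Let $H^s=\{f\in L^2:\|f\|_\theta<\infty\}$. Since $s<3/2$, this space contains all continuous, piecewise smooth functions of compact support.

**Lemma A.1.** (i) *If real functions $f_1,\dots,f_m\in H^s$ are supported in bounded intervals with disjoint interiors, then*
$$\Big|\,\Big\|\sum_if_i\Big\|_\theta^2-\sum_i\|f_i\|_\theta^2\Big|\le\sin(\pi\theta)\sum_i\|f_i\|_\theta^2. \tag{A.1}$$
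*If $x$ and $y$ are sums over two disjoint subfamilies, then*
$$\langle x,y\rangle_\theta\le\sin(\pi\theta)\|x\|_\theta\|y\|_\theta. \tag{A.2}$$

(ii) *There are functions $f$, with $f$ and $|f|$ in $C_c^\infty(\mathbb R)$, for which $\||f|\|_\theta^2/\|f\|_\theta^2$ is arbitrarily close to $(1+\sin\pi\theta)/(1-\sin\pi\theta)$.*

**Proof.** *A Hardy inequality.* Let $u\in C_c^\infty(0,\infty)$, and let $v$ be its Riemann–Liouville derivative of order $s$, so that $\hat v=(\mathrm i\omega)^s\hat u$. Then $v$ vanishes on the negative axis, $\int v^2=\|u\|_\theta^2$, and
$$x^{-s}u(x)=\frac1{\Gamma(s)}\int_0^1(1-a)^{s-1}v(ax)\,da.$$
Put $\tilde u(r)=e^{(1/2-s)r}u(e^r)$. The last identity expresses $\tilde u$ as the convolution of $e^{r/2}v(e^r)$ with a nonnegative kernel. The Fourier transform of this kernel is $\mathfrak m(\omega)=\Gamma(\frac12+\mathrm i\omega)/\Gamma(s+\frac12+\mathrm i\omega)$. Hence $|\mathfrak m|\le\mathfrak m(0)$, and
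$$\|u\|_\theta^2=\frac1{2\pi}\int\frac{|\hat{\tilde u}|^2}{|\mathfrak m|^2}\,d\omega\ge C_s\int_0^\infty\frac{u(x)^2}{x^{2s}}\,dx,\qquad C_s=\frac{\Gamma(s+\frac12)^2}\pi. \tag{A.3}$$
This inequality is classical (Hardy, Littlewood, and Pólya (1952)).

We transfer it to an interval by inversion, a device used by Loss and Sloane (2010) for orders below one. The map $u\mapsto x^{2s-1}u(1/x)$ reflects $\tilde u$, so it preserves $\|u\|_\theta$. If $u$ is supported in $(0,1)$, its image is supported in $(1,\infty)$. Apply (A.3) to the image with the origin moved to $1$, change variables, and rescale. For $I=(a_1,a_2)$ and $u\in C_c^\infty(I)$, this gives
$$\|u\|_\theta^2\ge C_s\int_Iu^2p_I^{-2s},\qquad p_I(x)=\frac{|x-a_1||x-a_2|}{a_2-a_1}. \tag{A.4}$$

*Part* (i). By dilation and mollification, we may assume that $f_i\in C_c^\infty(I_i)$ for disjoint open intervals $I_i$. Away from zero, the inverse Fourier transform of $|\omega|^{2s}$ is $c_s|x|^{-1-2s}$, where $c_s=\Gamma(2s+1)\sin(\pi\theta)/\pi$. Thus, for $i\neq j$,
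$$\langle f_i,f_j\rangle_\theta=c_s\iint \frac{f_i(x)f_j(y)}{|x-y|^{1+2s}}\,dx\,dy. \tag{A.5}$$
Let $B_s=\Gamma(s+\frac12)^2/\Gamma(2s+1)$, so that $c_sB_s=C_s\sin\pi\theta$. For $x\in I$,
$$\int_{I^c}\frac{p_I(y)^{s-1/2}}{|x-y|^{1+2s}}\,dy=B_s\,p_I(x)^{-s-1/2}. \tag{A.6}$$
Indeed, for $I=(0,1)$, the substitution $z=y/(y-1)$ turns the left side into the beta integral
$$(1-x)^{-1-2s}\int_0^\infty z^{s-1/2}\Big(z+\frac x{1-x}\Big)^{-1-2s}dz.$$

Define $\varphi=p_{I_j}^{s-1/2}$ on each $I_j$. For $y\in I_j$ and $i\ne j$,
$$p_{I_j}(y)\le\mathrm{dist}(y,\partial I_j)\le\mathrm{dist}(y,I_i)\le p_{I_i}(y).$$
In (A.5), use $2|f_i(x)f_j(y)|\le f_i(x)^2\varphi(y)/\varphi(x)+f_j(y)^2\varphi(x)/\varphi(y)$. Then (A.6) and (A.4) yield
$$\sum_{i\ne j}|\langle f_i,f_j\rangle_\theta|\le c_sB_s\sum_i\int f_i^2p_{I_i}^{-2s}\le\sin(\pi\theta)\sum_i\|f_i\|_\theta^2.$$
This proves (A.1).

Applying (A.1) to $x+y$ and $x-y$ gives
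$$(1-\sin\pi\theta)\|x+y\|_\theta^2\le(1+\sin\pi\theta)\|x-y\|_\theta^2.$$
Equivalently, $2\langle x,y\rangle_\theta\le\sin(\pi\theta)(\|x\|_\theta^2+\|y\|_\theta^2)$. Rescaling $x$ gives (A.2).

*Part* (ii). Take $\tilde u(r)=\chi(r/N)$ for a nonzero $\chi\ge0$ in $C_c^\infty$, and let $N\to\infty$. Since $|\mathfrak m|^{-2}$ is continuous and grows polynomially, $\|u\|_\theta^2/\int\tilde u^2\to C_s$. By (A.5),
$$\langle u,u(-\,\cdot)\rangle_\theta=c_s\iint\tilde u(r)\tilde u(r')\Big(2\cosh\frac{r-r'}2\Big)^{-1-2s}dr\,dr'.$$
Divided by $\int\tilde u^2$, this tends to $c_sB_s=C_s\sin\pi\theta$. Now take $f(t)=u(t)-u(-t)$, for which $|f(t)|=u(t)+u(-t)$. ∎

In Lemmas A.2–A.4, $R$ is a symmetric matrix with eigenvalues in $[\tau_1,\tau_2]\subset(0,\infty)$, and $\theta\in(0,1/2)$ satisfies
$$\sin\pi\theta<\varsigma:=\frac{2\sqrt{\tau_1\tau_2}}{\tau_1+\tau_2}. \tag{A.7}$$
The constants depend only on $\tau_1$, $\tau_2$, and $\theta$.

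**Lemma A.2.** *Let $x,y:[0,3]\to[0,\infty)^m$ be continuous and piecewise linear. Suppose that $x_jy_j=0$ for all $j$, that $y-Rx$ is affine, and that $\|x'\|,\|y'\|\le V$. Divide $[1,2]$ into $M$ equal cells, and let $\overline{x'}$ be the cellwise average of $x'$. Then*
$$\int_1^2\|x'-\overline{x'}\|^2\le CV^2M^{-2\theta}.$$

**Proof.** Subtract from each $x_j$ and each $y_j$ its minimum. The hypotheses are preserved, and now $\|x\|,\|y\|\le3V$. Let $\chi$ be a fixed smooth function that is positive exactly on $(0,3)$ and equals one on $[1,2]$. Put $z=\chi x$ and $r=\chi(y-Rx)$. Since $y-Rx$ is affine and bounded by $CV$, we have $\|r\|_\theta\le CV$.

By (A.2) and the Cauchy–Schwarz inequality,
$$\langle z,Rz\rangle_\theta=\langle z,\chi y\rangle_\theta-\langle z,r\rangle_\theta\le\sin(\pi\theta)\|z\|_\theta\|Rz\|_\theta+2\|z\|_\theta\|r\|_\theta.$$
On the other hand, $(R-\tau_1I)(\tau_2I-R)$ is positive semidefinite, so
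$$\langle z,Rz\rangle_\theta\ge\frac{\|Rz\|_\theta^2+\tau_1\tau_2\|z\|_\theta^2}{\tau_1+\tau_2}\ge\varsigma\|z\|_\theta\|Rz\|_\theta.$$
It follows from (A.7) that $\|z\|_\theta\le CV$.

Plancherel's identity gives $\int\|z'(t+a)-z'(t)\|^2dt\le4|a|^{2\theta}\|z\|_\theta^2$. By Jensen's inequality, the integral in the lemma is at most $M$ times the integral of this bound over $|a|\le1/M$. ∎

For a vector $\gamma$, let $b(\lambda)=b(\lambda;\gamma)$ minimize
$$\tfrac12(b-\gamma)^\top R(b-\gamma)+\lambda\|b\|_1,$$
and put $c(\lambda)=R\{\gamma-b(\lambda)\}$. The minimizer is characterized by
$$|c_j|\le\lambda\quad\text{and}\quad b_jc_j=\lambda|b_j|\qquad\text{for all }j. \tag{A.8}$$
The path is continuous and piecewise linear, and each sign pattern occupies an interval (Mairal and Yu (2012, Lemma 2 and its proof)). Define $k(\lambda)=\sum_j\min(\gamma_j^2/\lambda^2,1)$.

**Lemma A.3.** *We have $\|\gamma-b\|+\|c\|\le C\lambda\sqrt{k(\lambda)}\le C\|\gamma\|$. Off the knots, $\|b'\|+\|c'\|\le C\sqrt{k(\lambda)}$.*

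**Proof.** Put $v=\gamma-b$. By (A.8), $v_jc_j$ is at most both $\lambda|v_j|$ and $|\gamma_j||c_j|$. Therefore
$$\tau_1\|v\|^2\le v^\top c\le\lambda\sqrt{k(\lambda)}\,(\|v\|+\|c\|).$$
Since $\|c\|\le\tau_2\|v\|$, the first claim follows. On a segment with support $\mathcal A$, we have $b_{\mathcal A}'=-R_{\mathcal A\mathcal A}^{-1}\mathrm{sgn}(b_{\mathcal A})$ and $|\mathcal A|\le\|c\|^2/\lambda^2$. This gives the second claim. ∎

**Lemma A.4.** *Let $\Lambda,h>0$ and $k=\max\{1,k(\Lambda)\}$. Then*
$$\frac1h\sum_j\int_\Lambda^{2\Lambda}|b_j'|\,1\{0<|b_j|<h\}\,d\lambda\le Ck^{3/2}\Big\{1+\Big(\frac\Lambda{h\sqrt k}\Big)^{1/(1+\theta)}\Big\}.$$

**Proof.** For $\lambda\ge\Lambda/2$ we have $k(\lambda)\le4k$. Split $[\Lambda,2\Lambda]$ into $\lceil C_1\sqrt k\rceil$ windows of equal length $\Delta$. Let $I$ be a window and $\tilde I$ the concentric interval of length $3\Delta$. If $C_1$ is large, then $\tilde I\subset[\Lambda/2,3\Lambda]$, and by Lemma A.3 each $c_j$ varies by at most $\Lambda/4$ on $\tilde I$.

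Let $\mathcal A$ consist of the variables that are active somewhere in $\tilde I$. For $j\in\mathcal A$, we have $|c_j|\ge\Lambda/4$ throughout $\tilde I$, with a constant sign $s_j$. Hence $|\mathcal A|\le Ck$. For $j\in\mathcal A$, put
$$x_j=s_jb_j,\qquad y_j=\lambda-s_jc_j.$$
After dividing both the argument and the values by $\Delta$, these functions satisfy Lemma A.2 with the matrix $(s_is_jR_{ij})_{i,j\in\mathcal A}$ and $V=C\sqrt k$. With $M$ cells in $I$, we obtain
$$\sum_{j\in\mathcal A}\int_I|x_j'-\overline{x_j'}|\le(|\mathcal A|\Delta)^{1/2}\big(Ck\Delta M^{-2\theta}\big)^{1/2}\le Ck\Delta M^{-\theta}.$$

On each cell, $|x_j'|\le\pm x_j'+2|x_j'-\overline{x_j'}|$, where the sign is that of the cell average. Also, the integral of $x_j'1\{0<x_j<h\}$ over a cell is at most $h$ in absolute value. The window therefore contributes at most $Ck(M+\Delta h^{-1}M^{-\theta})$. Take $M=\lceil(\Delta/h)^{1/(1+\theta)}\rceil$ and sum over the windows. ∎

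The next lemma uses the near-extremal functions of Lemma A.1 to build a finite system that oscillates at nearly the largest possible amplitude.

**Lemma A.5.** *Let $0<\rho<1$ and $0<\vartheta<1/2$ satisfy $\sin\pi\vartheta>(1-\rho^2)/(1+\rho^2)$. There are an integer $K\ge2$, a square matrix $W$, vectors $p$ and $q$, and a unit vector $e$ with the following properties. First, $\|(W,q)\|\le\rho$ and $We=0$. Second, the solution $w(t)$ of*
$$w=W|w|+qt+p \tag{A.9}$$
*satisfies $e^\top|w(i/K)|=K^{-1-\vartheta}\,1\{i\text{ is odd}\}$ for $i=0,\dots,K$.*

By the contraction principle, (A.9) has a unique solution for every real $t$, and this solution is continuous in $t$.

**Proof.** Choose $\theta<\vartheta$ satisfying the same inequality. Lemma A.1(ii) supplies an $f$ with $\rho\||f|\|_\theta>\|f\|_\theta$. The constants below do not depend on $K$.

For real numbers $\phi_0,\dots,\phi_K$ with sum zero, write
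$$\phi(v)=\sum_i\phi_iv(i/K),\qquad \bar\phi=\sum_i\phi_i\frac iK,\qquad \Psi(\omega)=\frac1\omega\sum_i\phi_ie^{-\mathrm i\omega i/K}.$$
The function $\Psi$ is the Fourier transform of a step function supported on $[0,1]$, and $|\Psi(0)|=|\bar\phi|$. Let
$$\mathcal Q=\int|\Psi(\omega)|^2(1+|\omega|)^{-1-2\theta}d\omega.$$
For a fixed smooth cutoff $\chi$ equal to one on $[0,1]$, we have $\Psi=\Psi*\hat\chi/(2\pi)$. The Cauchy–Schwarz inequality then gives
$$|\Psi(\omega)|^2+|\Psi'(\omega)|^2\le C\mathcal Q\qquad(|\omega|\le1). \tag{A.10}$$
Restricting the integral to $[2\pi K,4\pi K]$ gives
$$\mathcal Q\ge C^{-1}K^{-2-2\theta}\sum_i\phi_i^2. \tag{A.11}$$

We now average over translations and dilations, as in the continuous wavelet transform. Put $f_{a,r}(t)=f\{(t-r)/a\}$. By Plancherel's identity,
$$\mathcal D_f(\phi):=\int_0^A\!\!\int_{\mathbb R}\phi(f_{a,r})^2\,dr\,a^{2\theta}da=\int|\Psi(\omega)|^2|\omega|^{-1-2\theta}H_f(A|\omega|)\,d\omega,$$
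where $H_f(z)=(2\pi)^{-1}\int_0^z\omega^{2s}|\hat f(\omega)|^2d\omega$. The function $H_f$ is $O(z^{2s+1})$ at zero and increases to $\|f\|_\theta^2/2$. The same formulas hold for $|f|$. Hence there are $c_1,z_1>0$ such that $\rho^2H_{|f|}-H_f\ge c_1$ on $[z_1,\infty)$.

Let $\omega_0=z_1/A\le1$, and split the integral at $|\omega|=\omega_0$. By (A.10), $|\Psi(\omega)|^2\le2\bar\phi^2+C\mathcal Q\omega^2$ for $|\omega|\le1$. We obtain
$$\rho^2\mathcal D_{|f|}(\phi)-\mathcal D_f(\phi)\ge c_1(1-C\omega_0)\mathcal Q-C\omega_0^{2-2\theta}\mathcal Q-C_A\bar\phi^2,$$
where only $C_A\in(0,\infty)$ depends on $A$. Fix $A$ so large that the right side is at least $c_1\mathcal Q/2-C_A\bar\phi^2$.

The pair of quadratic forms $(\mathcal D_f,\mathcal D_{|f|})$ is an integral, over a bounded set of $(a,r)$, in a finite-dimensional space. By Carathéodory's theorem, it is a finite nonnegative combination of values of the integrand. So there is a finite vector $v$, whose coordinates are nonnegative multiples of functions $f_{a,r}$, such that
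$$\|\phi(v)\|^2=\mathcal D_f(\phi),\qquad \|\phi(|v|)\|^2=\mathcal D_{|f|}(\phi)\qquad\text{for all }\phi.$$
Multiply $v$ by $\rho C_A^{-1/2}$ and use (A.11). If $K$ is a sufficiently large power of two and $\delta=K^{-1-\vartheta}$, then
$$\|\phi(v)\|^2+\delta^2\sum_i\phi_i^2\le\rho^2\big\{\|\phi(|v|)\|^2+\bar\phi^2\big\}\qquad\text{for all }\phi. \tag{A.12}$$

Let $h_1,\dots,h_K$ be orthonormal vectors in $\mathbb R^K$ with entries $\pm K^{-1/2}$, taken from a Hadamard matrix. On the grid, set $z(i/K)=\delta h_i$ for odd $i$ and $z(i/K)=0$ for even $i$, and put $w=(v,z)$. By (A.12), the linear map $(\phi(|v|),\bar\phi)\mapsto\phi(w)$ is well defined and has norm at most $\rho$. Extend it by zero on the orthogonal complement of its domain, and write it as $(W_1,q)$.

Take $W=(W_1,0)$ and $e=(0,K^{-1/2}\mathbf 1)$. Every $\phi$ annihilates $w-W|w|-qt$, so this function equals a constant $p$ on the grid. Finally, $e^\top|w(i/K)|$ equals $\delta$ for odd $i$ and zero for even $i$. ∎

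Put $\zeta=n^{-1}\widehat{\mathbb X}^\top(\widehat{\mathbb Y}-\widehat{\mathbb X}\beta)$ and $\ell=\log(nd)$.

**Lemma A.6.** *Assume* (A1), (A5), (A6), *and $\log d\le n^{3/10}$. With probability tending to one, all entries of $\widehat\Sigma-\Sigma$ and of $\zeta$ are bounded in absolute value by $\eta=C\sqrt{\ell/n}$, and $\max_j\|\mathbb X_j\|^2\le Cn$.*

**Proof.** We use Proposition 1.1 of Götze, Sambale, and Sinulis (2021). It states that if $Z$ has independent centered coordinates with uniformly bounded subexponential norms, and $P_0$ is symmetric, then
$$P\big(|Z^\top P_0Z-EZ^\top P_0Z|>t\big)\le2\exp\Big[-\frac1C\min\Big\{\frac{t^2}{\mathrm{tr}(P_0^2)},\Big(\frac t{\|P_0\|}\Big)^{1/2}\Big\}\Big].$$

Take $P_0=(I-S)^\top(I-S)$, and condition on values of the $U_i$ for which the bounds in (A5) hold. Each entry of $n\widehat\Sigma$ or $n\zeta$ has the form $(\mathbf f+Z)^\top P_0(\tilde{\mathbf f}+\tilde Z)$. Here $\mathbf f$ and $\tilde{\mathbf f}$ are as in (A5), and each of $Z$ and $\tilde Z$ is $\mathcal E$ or the sample vector of some $X_j^*$. The following bounds hold simultaneously for all entries, with probability tending to one.

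The term $\mathbf f^\top P_0\tilde{\mathbf f}$ is $O(\sqrt n)$. Since $\|P_0\mathbf f\|\le Cn^{1/4}$, Bernstein's inequality bounds the linear terms by $Cn^{1/4}\ell\le C\sqrt{n\ell}$. By polarization and the quoted inequality, $Z^\top P_0\tilde Z$ is within $C(\sqrt{n\ell}+\ell^2)\le C\sqrt{n\ell}$ of its conditional mean $\sum_i(P_0)_{ii}E(Z_i\tilde Z_i|U_i)$.

Moreover, $\sum_i|(P_0)_{ii}-1|\le C\sqrt n$, and the variables $E(Z_i\tilde Z_i|U_i)$ are bounded and unconditionally independent. Hoeffding's inequality now proves the first claim. The second follows from the same quadratic bound with $P_0=I$ and from $|G_j|\le C$. ∎

Let $b^0$ and $c^0$ be the population path and its correlations, obtained from $R=\Sigma$ and $\gamma=\beta$. Define
$$\hat c=\widehat\Sigma(\beta-\hat\beta)+\zeta,\qquad \Xi=(\widehat\Sigma-\Sigma)(\beta-b^0)+\zeta,\qquad\lambda_0=\frac{n^{-\xi_{\min}}}{\sqrt{d_0}\log n}.$$

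**Lemma A.7.** *Under* (A1)–(A6), *there is a nonrandom set $F\supset\mathcal M_T$ with $|F|\le Cd_0\log n$ such that the following hold with probability tending to one, uniformly in $\lambda\ge\lambda_0$.*

(i) *The minimizer $\hat\beta(\lambda)$ is unique, and both it and $b^0(\lambda)$ are supported in $F$.*

(ii) *$\|\hat\beta-b^0\|\le C\|\Xi_F\|=o(\lambda)$ and $\|\hat c-c^0\|_\infty=o(\lambda)$.*

(iii) *The support of $\hat\beta(\lambda_0)$ contains $\mathcal M_T$.*

*The same holds for any nonrandom superset of $F$ of size $O(d_0\log n)$.*

**Proof.** Let $F$ consist of $\mathcal M_T$ and all $j$ with $|c_j^0(\lambda)|\ge\lambda/2$ for some $\lambda\ge\lambda_0$. Here $k(\lambda)\le d_0$. By Lemma A.3, the vector with coordinates $\sup_{[\Lambda,2\Lambda]}|c_j^0|$ has norm at most
$$\|c^0(\Lambda)\|+\int_\Lambda^{2\Lambda}\|(c^0)'\|\le C\Lambda\sqrt{d_0}.$$
Each dyadic range thus contributes $O(d_0)$ indices. Since $\|c^0\|\le C$, only $O(\log n)$ ranges contribute.

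Work on the event of Lemma A.6. As $|F|\eta\to0$, we have $\|\widehat\Sigma_{FF}-\Sigma_{FF}\|\to0$. Following the primal–dual witness method (Wainwright (2009)), first let $\hat\beta$ be the Lasso restricted to $F$. By (A.8) and the definitions,
$$(\hat\beta_j-b_j^0)(\hat c_j-c_j^0)\ge0\ \text{ for all }j,\qquad \hat c-c^0=\Xi-\widehat\Sigma(\hat\beta-b^0). \tag{A.13}$$
Summing over $j$ gives $\|\hat\beta-b^0\|\le C\|\Xi_F\|$. By Lemma A.3 and (A4),
$$\sqrt{|F|}\,\|\Xi\|_\infty\le\sqrt{|F|}\,\eta+C|F|\sqrt{d_0}\,\eta\lambda=o(\lambda).$$
Together with (A.13), this proves (ii) for the restricted solution.

Consequently $|\hat c_j|<\lambda$ outside $F$, so the restricted solution solves the full problem. All solutions have the same fitted values, and hence are supported in $F$. Uniqueness follows because $\widehat\Sigma_{FF}$ is invertible. Finally, $\|\hat\beta(\lambda_0)-\beta\|\le C\lambda_0\sqrt{d_0}=o(\beta_{\min})$, which proves (iii). ∎

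## Appendix B. Proofs of the Theorems

**Proof of Theorem 1.** Fix $0<\theta<\theta_\kappa$, and choose $\tau_1<\tau_{\min}$ and $\tau_2>\tau_{\max}$ so that (A.7) holds. Let $N$ be the number of steps with $\lambda\ge\lambda_0$ on the Lasso path restricted to $F$. By Lemma A.7, $P(T_n\le N)\to1$.

Condition on $\mathbb X$ and the $U_i$. We may assume that $R=\widehat\Sigma_{FF}$ has eigenvalues in $[\tau_1,\tau_2]$ and that $\max_j\|\mathbb X_j\|^2\le Cn$. The restricted path is $b(\lambda;\gamma)$ with $\gamma=\beta_F+R^{-1}\zeta_F$. For $j\in F$, replacing $\mathcal E$ by $\mathcal E+t\mathbb X_j$ replaces $\gamma$ by $\gamma+te_j$, where $e_j$ is the $j$th coordinate vector.

Put $h=(\sqrt n\log n)^{-1}$. For $r=1,2$, define
$$\Omega_r=\Big\{\mathcal E:\ \|\gamma-\beta_F\|\le\frac{r\lambda_0}2,\ \ \max_{j\in F}|\mathbb X_j^\top\mathcal E|\le\frac rh\Big\}.$$
Lemma A.6 and the normal tail bound show that $\Omega_1$ has unconditional probability tending to one. For large $n$ and $|t|\le h$, the shift by $t\mathbb X_j$ maps $\Omega_1$ into $\Omega_2$. On $\Omega_2$, the ratio of the shifted normal density to the original one is at most $\exp(2/\sigma^2)$.

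At a step $(j,\lambda)$, we have $b_j(\lambda)=0$ and $c_j(\lambda)=\pm\lambda$. Let $N_j^\pm$ count the steps of each sign, and let
$$L_j(t;\gamma)=\#\{\lambda\ge\lambda_0:b_j(\lambda;\gamma)=t\}.$$
At such a step, (A.8) gives $b(\lambda;\gamma\pm te_j)=b(\lambda;\gamma)\pm te_j$ for all $t>0$. Hence $N_j^\pm\le L_j(\pm t;\gamma\pm te_j)$. A change of variables in $\mathcal E$ yields
$$E\big(N_j^\pm1_{\Omega_1}\big)\le C\,E\big\{L_j(\pm t;\gamma)1_{\Omega_2}\big\},\qquad0<t<h.$$
Average over $t$, apply the area formula to each piecewise linear function $b_j$, and sum. This gives
$$E(N1_{\Omega_1})\le C\,E\Big[\frac{1_{\Omega_2}}h\sum_{j\in F}\int_{\lambda_0}^\infty|b_j'|\,1\{0<|b_j|<h\}\,d\lambda\Big]. \tag{B.1}$$

On $\Omega_2$ we have $\|\gamma\|\le C$, so the path vanishes for $\lambda>C$. Cover $[\lambda_0,C]$ by $O(\log n)$ dyadic ranges. In each range, the number $k$ of Lemma A.4 satisfies $k\le d_0+1$ and $\Lambda\sqrt k\le C$. The range therefore contributes at most $Ck^{3/2}\{1+(hk)^{-1/(1+\theta)}\}$, which increases with $k$. Since $hd_0\le1$,
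$$E(N1_{\Omega_1})\le Cd_0^{3/2}\Big(\frac{\sqrt n\log n}{d_0}\Big)^{1/(1+\theta)}\log n.$$
Take $\theta$ close enough to $\theta_\kappa$ and apply Markov's inequality. ∎

**Remark B.1.** On $\Omega_1$, each window in Lemma A.4 involves at most $Cd_0$ variables, and so at most $2^{Cd_0}$ sign patterns. Thus $N\le Cd_0^{3/2}2^{Cd_0}\log n$. This is $n^{o(1)}$ when $d_0=o(\log n)$.

**Proof of Theorem 2.** Choose $\vartheta\in(\theta_\kappa,1/2)$ with $1/(2+2\vartheta)>\alpha-\epsilon/2$. Then choose $\kappa'\in(1,\kappa)$ with $\theta_{\kappa'}<\vartheta$, and put $\rho=(\sqrt{\kappa'}-1)/(\sqrt{\kappa'}+1)$. Since $(1-\rho^2)/(1+\rho^2)=\sin\pi\theta_{\kappa'}$, Lemma A.5 applies. The objects it supplies do not depend on $n$.

Put $\delta=K^{-1-\vartheta}$ and $\psi(t)=\delta^{-1}e^\top|w(t)|$. Let $L$ be the largest integer with
$$\delta^L\ge\sqrt{d_0/n}\,\log^2n. \tag{B.2}$$
Then $L\asymp\log n$ and $K^L\le\sqrt n$.

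*Step 1: Composition.* We compose $L$ copies of $\psi$, as in the folding constructions for neural networks (Telgarsky (2016)). Consider the system
$$\begin{aligned}w_0&=W|w_0|+qt+p,\\ w_l&=W|w_l|+q\,e^\top|w_{l-1}|+\delta^lp\qquad(1\le l<L),\\ w_L&=\rho\,e^\top|w_{L-1}|-\rho\delta^L/2.\end{aligned}$$
Write $\psi^l$ for the $l$th iterate of $\psi$. The solution is $w_l=\delta^lw\{\psi^l(t)\}$ for $l<L$, and $w_L=\rho\delta^L\{\psi^L(t)-1/2\}$.

Stack the system as $\mathbf w=\mathbf W|\mathbf w|+\mathbf qt+\mathbf p$, in dimension $m=O(L)$. Because $We=0$,
$$\|Wv_l+q\,e^\top v_{l-1}\|^2\le\rho^2\big\{\|v_l\|^2-(e^\top v_l)^2+(e^\top v_{l-1})^2\big\}$$
for arbitrary vectors $v_l$, with $v_{-1}=0$. Summing and adding the last row gives $\|\mathbf W\|\le\rho$. The norms of $\mathbf p$, $\mathbf q$, and $\mathbf w(t)$ for $t\in[0,1]$ are bounded independently of $L$.

Suppose that $\psi^l$ takes the values $0$ and $1$ at the two ends of an interval. By continuity, it takes the values $0,1/K,\dots,1$ at points running from one end to the other. These points give $K$ subintervals with the same property for $\psi^{l+1}$. By induction, $[0,1]$ contains $K^L$ intervals with disjoint interiors on which $w_L$ equals $\rho\delta^L/2$ at one end and $-\rho\delta^L/2$ at the other. We call them the test intervals.

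*Step 2: A symmetric complementarity system.* We use the modulus transformation (van Bokhoven (1981)), after doubling the system to make it symmetric. For a small constant $\mu>0$, put
$$x=\mu(\mathbf w_+,\mathbf w_-),\qquad y=\mu(\mathbf w_-,\mathbf w_+).$$
Then $x,y\ge0$ and $x_jy_j=0$. Let
$$Z_0=\frac12\begin{pmatrix}\mathbf W&\mathbf W\\-\mathbf W&-\mathbf W\end{pmatrix},\qquad Z=Z_0+Z_0^\top.$$
The matrix $Z$ maps $(v,v)$ to $(\mathbf Wv,-\mathbf Wv)$ and maps $(v,-v)$ to $(\mathbf W^\top v,\mathbf W^\top v)$. Hence $\|Z\|\le\rho$, and
$$x-y=Z(x+y)+\mu(\mathbf qt+\mathbf p,\,-\mathbf qt-\mathbf p).$$
Solving for $y$ gives
$$y=Rx-r_0/2-(1+t)r_1,\qquad R=(I+Z)^{-1}(I-Z), \tag{B.3}$$
with constant vectors satisfying $\|r_0\|,\|r_1\|\le C\mu$. The matrix $R$ is symmetric, with eigenvalues in $[\kappa'^{-1/2},\kappa'^{1/2}]$.

*Step 3: A population Lasso path.* Let $m_1=\lceil m/\mu^2\rceil$ and $B=(\mathbf 1_{2m}+r_1)\mathbf 1_{m_1}^\top/m_1$, so that $\|B\|\le C\mu$. Define
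$$\Sigma_0=\begin{pmatrix}1&0&r_0^\top\\0&I_{m_1}&B^\top\\r_0&B&R+BB^\top\end{pmatrix},\qquad\beta_0=\begin{pmatrix}1/2\\3\cdot\mathbf 1_{m_1}\\0\end{pmatrix}.$$
For $\lambda=1+t\in[1,2]$, consider $b=\big(0,\ (3-\lambda)\mathbf 1-B^\top x,\ x\big)$. By (B.3),
$$\Sigma_0(\beta_0-b)=\big(1/2-r_0^\top x,\ \ \lambda\mathbf 1,\ \ \lambda\mathbf 1-y\big).$$
We have $\|x\|,\|y\|\le C\mu$. For a sufficiently small $\mu$, chosen independently of $n$, condition (A.8) therefore holds, and the eigenvalues of $\Sigma_0$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$. Thus $b$ is the population path for $(\Sigma_0,\beta_0)$.

To equalize the variances, put $\bar\tau=(\kappa^{1/2}+\kappa^{-1/2})/2$ and $D=\mathrm{diag}\{2\bar\tau-(\Sigma_0)_{jj}\}$, and let
$$\Sigma_1=\frac12\begin{pmatrix}\Sigma_0+D&\Sigma_0-D\\\Sigma_0-D&\Sigma_0+D\end{pmatrix},\qquad\beta_1=(\beta_0,\beta_0).$$
The diagonal of $\Sigma_1$ equals $\bar\tau$, and its eigenvalues are those of $\Sigma_0$ and $D$. The population path for $(\Sigma_1,\beta_1)$ is $(b,b)$.

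*Step 4: The model.* Multiplying $\Sigma$ by a constant only rescales the penalty and the correlations on the population path. We may therefore take $\tau_{\min}\tau_{\max}=1$.

Let $J=\lfloor(d_0-1)/(2m_1+2)\rfloor$. Since $d_0/\log n\to\infty$, we have $J\ge d_0/(C\log n)$. Take
$$\Sigma=\mathrm{diag}(\Sigma_1,\dots,\Sigma_1,\bar\tau I)$$
with $J$ copies of $\Sigma_1$, and put $u=C_\beta/(3\sqrt{d_0})$. Give each of the $J$ blocks the coefficients $u\beta_1$. Among the remaining, independent variables, give $d_0-J(2m_1+2)\ge1$ the coefficient $u/(2\bar\tau)$, and give the rest zero.

For small $\mu$, the blocks and the independent relevant variables together use at most $2d_0$ coordinates. We include all of them in $F$. We have $\|\beta\|\le C_\beta$ and $\beta_{\min}\asymp d_0^{-1/2}$. Hence (A1)–(A6) hold for $X\sim N(0,\Sigma)$ when $n$ is large.

An independent relevant variable has $c_j^0(\lambda)=u/2$ for all $\lambda\ge u$, and $u\ge\lambda_0$. By Lemma A.7(ii), it is inactive throughout $[u,\infty)$ with probability tending to one. On this event, every step with $\lambda\in[u,2u]$ counts toward $T_n$.

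*Step 5: The oscillations survive sampling.* Map the test intervals into $[u,2u]$ by $\lambda=u(1+t)$. In each block, take a variable $j$ corresponding to $(w_L)_+$. Then $b_j^0=a_n$ at one end of each test interval and $\lambda-|c_j^0|=a_n$ at the other, where, by (B.2),
$$a_n=u\mu\rho\delta^L/2\ge C^{-1}n^{-1/2}\log^2n. \tag{B.4}$$

By Lemma A.3, the Gaussian variables $X^\top\{\beta-b^0(\lambda)\}$ have bounded variances. Apply Lemma A.6 to the list consisting of the $X_j$, $j\in F$, and these variables at the at most $2\sqrt n$ endpoints. This list has polynomial length. Thus, with probability tending to one,
$$\|\Xi_F\|_\infty\le\eta':=C\sqrt{\log n/n}\qquad\text{at every endpoint}.$$
Lemma A.7(ii) then gives $\|\hat\beta-b^0\|_1\le C|F|\eta'$. Since $|F|\eta\to0$, we can rewrite the identity in (A.13) as
$$\hat c-c^0=\Xi'-\Sigma(\hat\beta-b^0),\qquad\|\Xi'_F\|_\infty\le2\eta'.$$

Sum the inequalities in (A.13) over one block $\mathcal B$. Because $\Sigma$ is block diagonal,
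$$\|(\hat\beta-b^0)_{\mathcal B}\|+\|(\hat c-c^0)_{\mathcal B}\|\le C\sqrt{|\mathcal B|}\,\eta'\le Cn^{-1/2}\log n.$$
By (B.4), this is $o(a_n)$. Hence $\hat\beta_j>0$ at one end of each test interval, while $|\hat c_j|<\lambda$ at the other. Variable $j$ therefore enters or leaves in the interior of every test interval.

This holds simultaneously in all $J$ blocks. By the maximality of $L$ in (B.2), with probability tending to one,
$$T_n\ge JK^L\ge\frac{d_0}{C\log^3n}\Big(\frac n{d_0}\Big)^{1/(2+2\vartheta)}\ge d_0^{1-\alpha}n^{\alpha-\epsilon}.\qquad∎$$

## References

Bourdaud, G. and Meyer, Y. (1991). Fonctions qui opèrent sur les espaces de Sobolev. *J. Funct. Anal.* **97**, 351-360.

Donoho, D. L. and Tsaig, Y. (2008). Fast solution of $\ell_1$-norm minimization problems when the solution may be sparse. *IEEE Trans. Inform. Theory* **54**, 4789-4812.

Efron, B., Hastie, T., Johnstone, I. and Tibshirani, R. (2004). Least angle regression. *Ann. Statist.* **32**, 407-499.

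Fan, J. and Huang, T. (2005). Profile likelihood inferences on semiparametric varying-coefficient partially linear models. *Bernoulli* **11**, 1031-1057.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. Roy. Statist. Soc. Ser. B* **70**, 849-911.

Götze, F., Sambale, H. and Sinulis, A. (2021). Concentration inequalities for polynomials in $\alpha$-sub-exponential random variables. *Electron. J. Probab.* **26**, paper 48.

Hardy, G. H., Littlewood, J. E. and Pólya, G. (1952). *Inequalities*. 2nd edition. Cambridge University Press.

Li, Y. and Singer, Y. (2018). The well tempered Lasso. arXiv:1806.03190.

Liang, H., Wang, H. and Tsai, C.-L. (2012). Profiled forward regression for ultrahigh dimensional variable screening in semiparametric partially linear models. *Statist. Sinica* **22**, 531-554.

Loss, M. and Sloane, C. (2010). Hardy inequalities for fractional integrals on general domains. *J. Funct. Anal.* **259**, 1369-1379.

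Mairal, J. and Yu, B. (2012). Complexity analysis of the Lasso regularization path. arXiv:1205.0079.

Meinshausen, N. and Yu, B. (2009). Lasso-type recovery of sparse representations for high-dimensional data. *Ann. Statist.* **37**, 246-270.

Musina, R. and Nazarov, A. I. (2019). A note on truncations in fractional Sobolev spaces. *Bull. Math. Sci.* **9**, 1950001.

Osborne, M. R., Presnell, B. and Turlach, B. A. (2000). A new approach to variable selection in least squares problems. *IMA J. Numer. Anal.* **20**, 389-403.

Telgarsky, M. (2016). Benefits of depth in neural networks. *Proceedings of the 29th Conference on Learning Theory*, 1517-1539.

van Bokhoven, W. M. G. (1981). *Piecewise-Linear Modelling and Analysis*. PhD thesis, Eindhoven University of Technology.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* **55**, 2183-2202.

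Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. *J. Amer. Statist. Assoc.* **104**, 1512-1524.

Zhang, C.-H. and Huang, J. (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Ann. Statist.* **36**, 1567-1594.
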